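# On the Number of Bits Needed for the Spectral Guarantee of Multi-modal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional population minimizer of the multi-modal spectral contrastive loss has linear probing error at most $C\alpha/(1-\sigma_{k+1}^2)$ on every downstream task. Here $\alpha$ is the labeling error of the task and $\sigma_{k+1}$ is a singular value of the image–text co-occurrence matrix. We ask how many bits per image, or per caption, this guarantee needs when one code must serve all tasks. For pair distributions on finite sets, we prove that $k^\beta$ bits suffice for every fixed $\beta>0$ and large $k$. If $\beta\in(0,1)$ and $1/\beta$ is not an integer, the optimal worst-case constant $C$ tends to exactly $2\lceil1/\beta\rceil$ as $k\to\infty$, compared with $2$ for the unquantized embedding. For every budget $b$ above a constant multiple of $\log k$, the optimal constant has order $1+\log k/\log(b/\log k)$. The upper bounds are existence results obtained by quantizing the optimal embedding. The lower bounds hold for arbitrary codes and classifiers.

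## 1 Introduction

Multi-modal contrastive learning (MMCL), exemplified by CLIP (Radford et al., 2021), produces one embedding that is reused for many tasks. Zhang, Wang and Wang (2023) explained this for a spectral version of the loss. At the population level, they showed that the optimal $k$-dimensional visual encoder has linear probing error $O(\alpha/(1-\sigma_{k+1}^2))$. They also showed that text acts as a pivot: MMCL implicitly treats images with a common caption as positive pairs.

Their analysis allows $k$ real numbers per image and captions of unlimited length, and it leaves open how much of this information is needed. Can an image be stored in far fewer than $k$ bits before the task is known? Can captions be replaced by short tags? One might expect not, since $k$ independent binary features cannot be stored in $o(k)$ bits.

In this paper, we show that both are possible at the cost of a constant factor, and we determine that factor. The reason is that many independent, strongly shared features force many more large singular values through their products. Thus the leading $k$ singular functions cannot contain too many such features. This is easy to see for product distributions. Our main work is to prove it, with the same asymptotic constant, for every finite pair distribution.

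Our contributions, all at the population level, are as follows.

- **Short codes for all tasks.** For each fixed integer $j\ge2$ and $\varepsilon>0$, the optimal embedding can be quantized to $O(k^{1/j}\log^{5/2}k)$ bits with linear probing error at most $2(1+\varepsilon)j\,\alpha/(1-\sigma_{k+1}^2)$ on every task. Captions can be shortened to the same length with the same bound on their labeling error.
- **Matching lower bounds.** With $k^\beta$ bits and $1/j<\beta<1/(j-1)$, the best worst-case constant tends to $2j$. A bounded constant is possible exactly when the budget is $k^{\Omega(1)}$.
- **A partition inequality.** Both upper bounds follow from a Poincaré inequality for partitions of finite reversible Markov chains, which has no dependence on the number of states.

## 2 Related Work

**Theory of Contrastive Learning.** HaoChen et al. (2021) introduced the spectral contrastive loss and its downstream guarantees. Zhang et al. (2023) extended them to two modalities. Johnson et al. (2023) proved that spectral features are minimax optimal for linear prediction of approximately view-invariant functions. These results measure the size of a representation by its dimension.

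**Spectral Graph Partitioning.** The closest earlier result is Lemma 3.1 of Kwok et al. (2013). It approximates one nonnegative function by a $(2k+1)$-step function, with squared error at most four times its energy divided by the $k$-th Laplacian eigenvalue $\lambda_k$. That partition depends on the function. Oveis Gharan and Trevisan (2014) give a single partition into fewer than $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$, so their loss is polynomial in $k$. Loukas (2019) and Choi and Wang (2026) relate the quality of a partition to the $k$-means cost of the spectral embedding. We obtain one partition for all functions, with a constant loss and no clusterability assumption.

**Compression of Representations.** Xiao (2026) studies binary quantization of contrastive embeddings. Stiles and Wornell (2026) study multitask representations under a rate constraint through the information bottleneck. We know of no earlier result that retains the spectral guarantee, up to a constant, with $o(k)$ bits.

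## 3 Generalization Theory under a Bit Budget

### 3.1 Mathematical Formulation

Let $(x_v,x_l)\sim\mathcal P_M$ be an image–caption pair on finite sets $\mathcal X_V\times\mathcal X_L$, with positive marginals $\mathcal P_V,\mathcal P_L$. We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for their $L^2$ counterparts. Operators act coordinatewise on vector-valued functions, and $\log$ has base 2.

The operator $Tg(x_l)=\mathbb E[g(x_v)\mid x_l]$ has the same singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ as the normalized co-occurrence matrix. We pad this list with zeros. Put
$$\Lambda_V=I-T^*T,\qquad \Lambda_L=I-TT^*,\qquad \lambda=1-\sigma_{k+1}^2,$$
and assume $\lambda>0$. Each of $\Lambda_V,\Lambda_L$ has at most $k$ eigenvalues below $\lambda$.

The spectral loss of encoders $f_V,f_L$ with values in $\mathbb R^k$ is
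$$-2\,\mathbb E_{\mathcal P_M}[f_V\cdot f_L]+\mathbb E_{\mathcal P_V\otimes\mathcal P_L}[(f_V\cdot f_L)^2].$$
Its minimizers correspond to best rank-$k$ approximations of the normalized co-occurrence matrix (Zhang et al., 2023, Theorems 3.1 and 3.2). Hence, for any minimizer $(f_V^*,f_L^*)$, the span of the coordinates of $f_V^*$ contains every eigenfunction of $\Lambda_V$ with eigenvalue below $\lambda$. The same holds for $f_L^*$ and $\Lambda_L$.

A *task* $y$ assigns one of finitely many labels to each image and each caption. Its labeling error is $\alpha(y)=\Pr[y(x_v)\ne y(x_l)]$. The linear probing error $\mathcal E(f,y)$ is the least error of an argmax of linear functions of $f(x_v)$.

Let $Y(x_v)$ be the one-hot label, and let $x_v,x_v'$ be conditionally independent given $x_l$. A union bound gives
$$\langle Y,\Lambda_VY\rangle=\Pr[y(x_v)\ne y(x_v')]\le2\alpha(y).\tag{1}$$

We study two constants.

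- **Image codes.** $C_V(k,b)$ is the infimum of all $C$ such that every $\mathcal P_M$ admits an encoder $f:\mathcal X_V\to\mathbb R^k$ with at most $2^b$ values and $\mathcal E(f,y)\le C\alpha(y)/\lambda$ for all $y$.
- **Caption codes.** For $q:\mathcal X_L\to\{0,1\}^b$, let $\alpha_q(y)=\min_g\Pr[y(x_v)\ne g(q(x_l))]$. This is the labeling error after captions are replaced by their tags. $C_L(k,b)$ is the infimum of all $C$ such that every $\mathcal P_M$ admits a $q$ with $\alpha_q(y)\le C\alpha(y)/\lambda$ for all $y$.

In both cases the code may depend on $\mathcal P_M$, but it is chosen before the task.

### 3.2 The Guarantee without Quantization

We first find the constant for the unquantized embedding.

**Lemma 3.1.** *If $H$ is a linear function of $f$, then $\mathcal E(f,y)\le\|Y-H\|^2$.*

*Proof.* Take independent standard exponential variables $Z_i$ and use the linear scores $H_i/\sqrt{Z_i}$. At a point with $H_y>0$, the correct class is the unique winner with probability
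$$\frac{H_y^2}{\sum_i(H_i)_+^2}\ge\frac{H_y^2}{|H|^2}\ge2H_y-|H|^2=1-|Y-H|^2.$$
If $H_y\le0$, the last expression is nonpositive. Average over $x_v$ and fix a suitable $Z$. ∎

Our lower bounds use the *noisy cube*. Here $x_v$ is uniform on $\{\pm1\}^d$, and $x_l$ is obtained by flipping each coordinate independently with probability $\xi\in(0,1/2)$. The singular functions are the parities, and a parity of degree $i$ has singular value $(1-2\xi)^i$. Each coordinate defines a task with $\alpha=\xi$.

**Proposition 3.2.** *Every optimal encoder satisfies $\mathcal E(f_V^*,y)\le2\alpha(y)/\lambda$ for all $y$. This statement fails for any constant below $2$.*

*Proof.* Let $H$ be the projection of $Y$ onto the eigenfunctions of $\Lambda_V$ with eigenvalue below $\lambda$. Then $\|Y-H\|^2\le\langle Y,\Lambda_VY\rangle/\lambda$, so (1) and Lemma 3.1 give the bound.

On the cube with $d=k$, one optimal encoder spans the constant function and the first $k-1$ coordinates. Its error on the last coordinate is $1/2=2(1-\xi)\alpha/\lambda$. Let $\xi\to0$. ∎

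### 3.3 Characterizing the Optimal Constant

**Theorem 3.3 (Upper bound).** *There is an absolute constant $K_1$ with the following property. Let $k\ge4$, let $2\le j\le\log k$ be an integer, let $\varepsilon\in(0,1]$, and suppose that*
$$b\ \ge\ K_1\,\varepsilon^{-4}\,k^{1/j}\Big(\frac{\log k}{j}\Big)^{3/2}\log k.\tag{2}$$
*Then $C_V(k,b)$ and $C_L(k,b)$ are at most $2(1+\varepsilon)j$. The codes can be taken to be deterministic functions of $f_V^*(x_v)$ and $f_L^*(x_l)$, respectively.*

**Theorem 3.4 (Lower bound).** *If $j,d$ are positive integers with $\sum_{i<j}\binom di\le k$, then $C_V(k,b)$ and $C_L(k,b)$ are at least $2j\big(1-\sqrt{2b/d}\big)$.*

*Proof.* On the $d$-dimensional noisy cube, $\sigma_{k+1}\le(1-2\xi)^j$. Each coordinate task therefore has
$$\frac{\alpha}{\lambda}\le\frac{\xi}{1-(1-2\xi)^{2j}}\longrightarrow\frac1{4j}\qquad(\xi\to0).$$

Let $W$ be any random variable with at most $2^b$ values. The coordinates of $x_v$ are independent, so $\sum_iI(x_{v,i};W)\le I(x_v;W)\le b\ln2$. Some coordinate thus has mutual information at most $b/d$ nats with $W$.

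By Pinsker's inequality, the joint law of this coordinate and $W$ is within total variation $\sqrt{b/(2d)}$ of the product law. Every predictor of the coordinate from $W$ therefore has error at least $\frac12(1-\sqrt{2b/d})$. Let $\xi\to0$. ∎

This proof also covers randomized codes that see both modalities, followed by nonlinear classifiers. Combining the two theorems gives our main result.

**Theorem 3.5 (Optimal constant).** *Let $C$ be either $C_V$ or $C_L$.*

1. *If $\beta\in(0,1)$ and $1/\beta$ is not an integer, then*
$$\lim_{k\to\infty}C(k,\lfloor k^\beta\rfloor)=2\lceil1/\beta\rceil.$$
2. *There is an absolute constant $K_2$ such that, uniformly over $k\ge4$ and $b\ge K_2\log k$,*
$$C(k,b)=\Theta\Big(1+\frac{\log k}{\log(b/\log k)}\Big).$$

Theorems 3.3 and 3.5 are proved in the appendix.

### 3.4 Discussion

**The cost of compression is a step function.** As $k\to\infty$, budgets of $k^{0.99}$ and $k^{0.51}$ bits both give the constant $4$. A budget of $k^{0.49}$ bits gives $6$. At $\beta=1/j$ with $j\ge2$, our bounds place all limit points in $[2j,2j+2]$ but do not determine the constant.

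**Scope.** We count bits per sample and do not charge for the codebook, which may be large. We make no claim about computing the codes efficiently or learning them from samples. The link to learned embeddings uses the spectral loss, while $C_V$ and $C_L$ are defined without reference to any loss.

## 4 A Unified Partition View of Image and Caption Codes

Both $\Lambda_V$ and $\Lambda_L$ are Laplacians of reversible Markov chains, obtained by passing to the other modality and back. We treat them together.

Let $(x,x')$ be an exchangeable pair on a finite set $\mathcal X$ with positive marginal $\mu$, and let $\Lambda g(x)=g(x)-\mathbb E[g(x')\mid x]$. For a partition of $\mathcal X$, let $\Pi$ denote conditional expectation given the cell.

**Theorem 4.1.** *Suppose that $\Lambda$ has at most $k$ eigenvalues below $\lambda>0$, and let $U$ be the span of their eigenfunctions. Let $k,j,\varepsilon,b$ be as in Theorem 3.3. There is a partition into at most $2^b$ cells such that, for every $g:\mathcal X\to\mathbb R$,*
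$$\|g-\Pi g\|^2\le\min_{u\in U}\|g-\Pi u\|^2\le(1+\varepsilon)\,\frac j\lambda\,\langle g,\Lambda g\rangle.\tag{3}$$
*Points on which all functions in $U$ agree lie in the same cell.*

The proof in Appendix A.3 approximates a vector-valued map by convex combinations of nearby dictionary points. The residual is then a nonexpansive function of the map. Taking the $j$-th tensor power of the residual's direction multiplies its energy by at most $j$.

If the residual is too large, this tensor power must correlate with a $k$-dimensional subspace. Many residuals then have correlation about $k^{-1/(2j)}$ with a few directions, and adding these directions improves the dictionary. At the end, each convex combination is replaced by an average of about $k^{1/j}$ dictionary points. The tensor power accounts for both the factor $j$ and the exponent $1/j$.

Several ingredients come from earlier work:

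- The correlation argument follows the Welch bound (Welch, 1974) and the local-to-global principle of Barak et al. (2011).
- The convex approximation is a form of local coordinate coding (Yu et al., 2009). Its stability is proved as for proximal maps (Moreau, 1965).
- The greedy and sampling steps follow Barron (1993) and Maurey (see Pisier, 1981).
- The kernel in Lemma A.2 is a classical positive definite kernel on hyperbolic space (Faraut and Harzallah, 1974).
- The disjointly supported functions in Lemma A.3 are in the spirit of Kwok et al. (2013).

## 5 Conclusion

The population guarantee for spectral MMCL survives, up to a constant, when images or captions are reduced to any fixed positive power of $k$ bits. For $\beta\in(0,1)$ away from reciprocals of integers, a budget of $k^\beta$ bits asymptotically multiplies the worst-case constant by exactly $\lceil1/\beta\rceil$. Quantizing the MMCL embedding attains this factor, and no other code improves it. The constant at the jumps and the finite-sample problem remain open.

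## References

- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Choi, M. C. H. and Wang, Y. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026.
- Faraut, J. and Harzallah, K. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Johnson, D. D., El Hanchi, A., and Maddison, C. J. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *STOC*, 2013. arXiv:1301.5584.
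- Loukas, A. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.
- Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- Oveis Gharan, S. and Trevisan, L. Partitioning into expanders. *SODA*, 2014.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Stiles, N. and Wornell, G. W. Optimal multitask representations under a rate constraint: an information bottleneck analysis. arXiv:2610.30493, 2026.
- Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- Xiao, W. Covariance structure and coordinate heterogeneity govern binary quantization of contrastive embeddings. arXiv:2605.17524, 2026.
- Yu, K., Zhang, T., and Gong, Y. Nonlinear learning using local coordinate coding. *NeurIPS*, 2009.
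- Zhang, Q., Wang, Y., and Wang, Y. On the generalization of multi-modal contrastive learning. *ICML*, 2023. arXiv:2306.04272.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.3

We use Theorem 4.1. Put $K=(1+\varepsilon)j/\lambda>1$.

**Image codes.** Apply Theorem 4.1 to $\Lambda_V$ and set $f=\Pi f_V^*$. Each $u\in U$ is a linear function of $f_V^*$. Hence the cell is determined by $f_V^*$, and $\Pi u$ is a linear function of $f$. Applying (3) to each coordinate of $Y$ gives a linear function $H$ of $f$ with $\|Y-H\|^2\le K\langle Y,\Lambda_VY\rangle$. Now use (1) and Lemma 3.1.

**Caption codes.** Apply Theorem 4.1 to $\Lambda_L$ and let $q(x_l)$ name the cell, which is determined by $f_L^*(x_l)$. Fix $f:\mathcal X_V\to\mathbb R$ and put $g=(I-\Pi)Tf$. For every $\phi$,
$$\langle g,\phi\rangle^2=\langle g,(I-\Pi)\phi\rangle^2\le K\|g\|^2\langle\phi,\Lambda_L\phi\rangle.$$
Thus $g\perp\ker\Lambda_L$, and we may choose $\phi$ with $g=\Lambda_L\phi$. For this $\phi$, the display gives $\langle g,\phi\rangle\le K\|g\|^2$.

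Since $T^*\Lambda_L=\Lambda_VT^*$, we have
$$\|g\|^2=\langle g,Tf\rangle=\langle\Lambda_VT^*\phi,f\rangle,\qquad
\langle T^*\phi,\Lambda_VT^*\phi\rangle=\langle\phi-g,g\rangle\le(K-1)\|g\|^2.$$
Cauchy–Schwarz for the form $\Lambda_V$ yields $\|g\|^2\le(K-1)\langle f,\Lambda_Vf\rangle$. Therefore
$$\mathbb E\big(f(x_v)-\Pi Tf(x_l)\big)^2=\langle f,\Lambda_Vf\rangle+\|g\|^2\le K\langle f,\Lambda_Vf\rangle.$$
Apply this to the coordinates of $Y$, and write $p=\Pi TY=\mathbb E[Y\mid q]$. By (1),
$$\alpha_q(y)=\mathbb E[1-\max_ip_i]\le\mathbb E[1-|p|^2]=\mathbb E|Y-p|^2\le2K\alpha(y).\qquad∎$$

### A.2 Proof of Theorem 3.5

**Part 1.** Let $j=\lceil1/\beta\rceil$, so that $1/j<\beta<1/(j-1)$, and let $b=\lfloor k^\beta\rfloor$. For each $\varepsilon$, condition (2) holds for large $k$. The upper limit is therefore at most $2j$.

Take $d=\lfloor k^{1/(j-1)}\rfloor-1$. Then $\sum_{i<j}\binom di\le(d+1)^{j-1}\le k$ and $b/d\to0$. By Theorem 3.4, the lower limit is at least $2j$.

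**Part 2.** Write $\ell=\log k$ and $a=\log(b/\ell)$. Choose $K_2$ so that $a\ge9$ and $2^{a/2}\ge K_1$.

For the upper bound, take $\varepsilon=1$ and $j=\max\{2,\lceil4\ell/a\rceil\}\le\ell$. Then $k^{1/j}(\ell/j)^{3/2}\le4^{\ell/j}\le2^{a/2}$. So (2) holds and $C\le4j$.

For the lower bound, take $d=8b$ and $s=\lfloor\ell/(2a)\rfloor$. If $s\ge1$, monotonicity of $(ed/s)^s$ for $s\le d$ gives
$$\sum_{i\le s}\binom di\le(ed/s)^s\le(16ea\,2^a)^{\ell/(2a)}\le k.$$
If $s=0$, the sum is $1$. Theorem 3.4 with $j=s+1$ gives $C\ge s+1\ge\max\{1,\ell/(2a)\}$. ∎

### A.3 Proof of Theorem 4.1

All maps below go from $\mathcal X$ to finite-dimensional Euclidean spaces, and all implicit constants are absolute. Write $\Delta F=F(x)-F(x')$. By exchangeability, $\langle F,\Lambda G\rangle=\frac12\mathbb E[\Delta F\cdot\Delta G]$. Define
$$D(F)=\frac{\langle F,\Lambda F\rangle}{\lambda},\qquad B=\frac j\lambda\Lambda,\qquad e_m(F)^2=\min_{|\mathcal C|\le m}\mathbb E\operatorname{dist}(F,\mathcal C)^2.$$

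Projecting the coordinates of a map $\Psi$ onto $U$ gives a map whose values lie in a subspace $S$ of dimension at most $k$. Since $\Lambda\succeq\lambda$ on $U^\perp$,
$$\mathbb E\operatorname{dist}(\Psi,S)^2\le D(\Psi).\tag{4}$$

We first prove six lemmas.

**Lemma A.1 (Few directions).** *Let $\delta\in(0,1/2]$ and $\theta=\delta/\sqrt{2k}$. For every $\Psi$ there are sets $A\subseteq G\subseteq\{\Psi\ne0\}$ such that*

- *$|A|\le2k/\delta^2$ and $\mathbb E[|\Psi|^2\mathbf 1_{G^c}]\le D(\Psi)/(1-\delta)$;*
- *each $x\in G$ has an $a\in A$ with $|\Psi(x)\cdot\Psi(a)|>\theta|\Psi(x)||\Psi(a)|$.*

*Proof.* Let $P$ be the orthogonal projection onto the subspace $S$ in (4), and put $G=\{\Psi\ne0,\ |P\Psi|^2\ge\delta|\Psi|^2\}$. The bound on $G^c$ follows from (4).

Let $A\subseteq G$ be maximal such that the unit vectors $\psi_a=\Psi(a)/|\Psi(a)|$ have pairwise inner products at most $\theta$ in absolute value. Maximality gives the second property. With $N=|A|$,
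$$\delta N\le\operatorname{tr}\Big(P\sum_a\psi_a\psi_a^\top\Big)\le\sqrt{k(N+N^2\theta^2)}.$$
Squaring gives $N\le2k/\delta^2$. ∎

**Lemma A.2 (A kernel that detects scale).** *Let $r(x)=\operatorname{dist}(F(x),\mathcal C)$ for a finite nonempty set $\mathcal C$. When $r=r(x)$ and $r'=r(x')$ are positive, put*
$$\kappa(x,x')=\frac{2rr'}{r^2+r'^2+|\Delta F|^2}\in(0,1].$$
*Then*
$$\kappa\le2\min\{r/r',r'/r\},\qquad|\Delta F|^2\le(\kappa^{-2}-1)r^2.\tag{5}$$
*For each $p>0$ there are unit vectors $\Phi(x)$ with $\Phi(x)\cdot\Phi(x')=\kappa^p$ whenever $rr'>0$. For all $x,x'$ they satisfy*
$$2rr'\big(1-\Phi(x)\cdot\Phi(x')\big)\le2p|\Delta F|^2.\tag{6}$$

*Proof.* The first bound in (5) is immediate. The second follows from $2rr'/\kappa-r'^2\le r^2/\kappa^2$.

The Gaussian kernel is positive semidefinite, and therefore so is
$$\kappa^p=\frac{(2rr')^p}{\Gamma(p)}\int_0^\infty t^{p-1}e^{-tr^2}e^{-tr'^2}e^{-t|\Delta F|^2}\,dt.$$
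Its diagonal is $1$, which gives $\Phi$ on $\{r>0\}$. Choose arbitrary unit vectors elsewhere.

Inequality (6) is trivial if $rr'=0$. Otherwise, $1-\kappa^p\le p(\kappa^{-1}-1)$ bounds its left side by $p((r-r')^2+|\Delta F|^2)\le2p|\Delta F|^2$. ∎

**Lemma A.3 (Initial codebook).** *There is an absolute constant $K_0\ge1$ such that every $F$ has a set $\mathcal C$ of $O(k\log k)$ points with $\mathbb E\operatorname{dist}(F,\mathcal C)^2\le K_0D(F)\log k$.*

*Proof.* Write $D=D(F)$ and $e_m=e_m(F)$. Let $\mathcal C$ attain $e_m$, and let $r=\operatorname{dist}(F,\mathcal C)$.

*Adding centers.* Use Lemma A.2 with $p=5\ln(8k)$ and put $\Psi=r\Phi$. By (6), $D(\Psi)\le(1+2p)D$. Apply Lemma A.1 with $\delta=1/2$. Each $x\in G$ has an $a\in A$ with $\kappa(x,a)^{-2}<(8k)^{1/p}<5/4$. By (5), $|F(x)-F(a)|^2\le r(x)^2/4$. Adding the points $F(a)$ to $\mathcal C$ gives
$$e_{m+8k}^2\le\tfrac14e_m^2+(2+4p)D.\tag{7}$$

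*Removing a center.* We claim that
$$e_{m-1}\le e_m+\sqrt{8D}\qquad(m>k).\tag{8}$$
We may assume $|\mathcal C|=m$. Put $g_c=\operatorname{dist}(F,\mathcal C\setminus\{c\})-r$. Each $g_c$ is a 2-Lipschitz function of $F$, and at most one of them is nonzero at any point. Thus $\Psi=(g_c)_{c\in\mathcal C}$ has $D(\Psi)\le8D$ and a diagonal second moment matrix.

Since $m>k$, there is a unit vector $w$ orthogonal to the subspace in (4). Hence $\min_c\|g_c\|^2\le\mathbb E(w\cdot\Psi)^2\le8D$. Removing a minimizing $c$ proves (8), by the triangle inequality.

*Conclusion.* By (7) and (8),
$$e_k\le e_{9k}+8k\sqrt{8D}\le\tfrac12e_k+O(k\sqrt D).$$
So $e_k^2=O(k^2D)$. Starting from $m=k$, apply (7) $\lceil\log k\rceil$ times. ∎

**Lemma A.4 (A stable residual).** *Let $\mathcal W\supseteq\mathcal C$ be finite, let $r=\operatorname{dist}(F,\mathcal C)$, and let $\tau\in(0,1]$. For a probability vector $\pi$ on $\mathcal W$, write $z_\pi=\sum_w\pi_ww$. Define*
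$$h(x)=\min_\pi\Big\{|F(x)-z_\pi|^2+\tau\sum_w\pi_w|F(x)-w|^2\Big\}.$$
*Choose a minimizer $\pi(x)$, and put $z=z_{\pi(x)}$ and $R=F-z$. Then $h\le2r^2$ and $|R|\le r$. For all $x,x'$,*
$$|\Delta R|\le|\Delta F|,\qquad|\Delta R|^2\le\Delta R\cdot\Delta F+2\tau|\Delta F|^2.\tag{9}$$

*Proof.* Jensen's inequality and a point mass at the nearest center give $(1+\tau)|R|^2\le h\le(1+\tau)r^2$.

Write $\pi,z$ for the values at $x$ and $\pi',z'$ for those at $x'$. First-order optimality at $x$ gives
$$2R(x)\cdot(z-z')+\tau\sum_w(\pi'_w-\pi_w)|F(x)-w|^2\ge0.$$
Adding the same inequality with $x,x'$ exchanged yields $|\Delta z|^2\le(1+\tau)\,\Delta F\cdot\Delta z$.

In particular, $|\Delta z|^2\le2\,\Delta F\cdot\Delta z$. This is the first part of (9), and it implies $|\Delta z|\le2|\Delta F|$. Finally,
$$|\Delta R|^2-\Delta R\cdot\Delta F=|\Delta z|^2-\Delta F\cdot\Delta z\le\tau\,\Delta F\cdot\Delta z\le2\tau|\Delta F|^2.\qquad∎$$

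The next lemma is the main step.

**Lemma A.5 (Quantizing one map).** *Let $\delta\in(0,1/2]$. There is an $m$, depending only on $k,j,\delta$, with*
$$\log m=O\Big(\delta^{-4}k^{1/j}\big(\tfrac{\log k}{j}\big)^{3/2}\log k\Big),$$
*such that every $F$ satisfies $e_m(F)^2\le\|BF\|^2+15\delta\langle F,BF\rangle$.*

*Proof.* Fix $\mathcal C$ from Lemma A.3, let $r=\operatorname{dist}(F,\mathcal C)$, and take $\Phi$ from Lemma A.2 with $p=\delta$. Set
$$\zeta=\delta jD(F),\qquad\theta=\frac{\delta}{\sqrt{2k}},\qquad\gamma=\theta^{1/j},\qquad\eta^2=\frac{\delta j}{K_0\log k},\qquad\tau=\frac{\delta\gamma^2\eta}{25}.$$
Then $\gamma,\eta\le1$ and $\eta^2\|r\|^2\le\zeta$. If $\zeta=0$, the codebook $\mathcal C$ has zero error, so assume $\zeta>0$. We start with $\mathcal W=\mathcal C$ and enlarge it in rounds.

*Step 1: the stopping rule.* Take $h,z,R$ from Lemma A.4 for the current $\mathcal W$. Write $R=\rho v$, where $\rho=|R|$ and $v$ is a unit vector, and define
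$$\Psi=\rho\,v^{\otimes j}\otimes\Phi.$$
Fix two points, mark values at the second with primes, and put $\chi=v\cdot v'$. We have $1-\chi^j\le j(1-\chi)$ on $[-1,1]$. Together with $\rho\le r$ and (6), this gives
$$
\begin{aligned}
|\Delta\Psi|^2&=(\rho-\rho')^2+2\rho\rho'(1-\chi^j)+2\rho\rho'\chi^j(1-\Phi\cdot\Phi')\\
&\le j|\Delta R|^2+2\delta|\Delta F|^2.
\end{aligned}
$$
Apply Lemma A.1 to $\Psi$. Using $D(R)\le D(F)$, $j\ge2$ and $(1-\delta)^{-1}\le1+2\delta\le2$, we obtain
$$\mathbb E[\rho^2\mathbf 1_{G^c}]\le\frac{jD(R)+2\delta D(F)}{1-\delta}\le jD(R)+4\zeta.$$
Let $G'=\{x\in G:\rho\ge\eta r\}$. The set $G\setminus G'$ contributes at most $\zeta$ to $\|R\|^2$. We stop if $\mathbb E[\rho^2\mathbf 1_{G'}]\le\zeta$. In that case
$$\|R\|^2\le\langle R,BR\rangle+6\zeta.\tag{10}$$

*Step 2: enlarging the dictionary.* Suppose we do not stop. Each $x\in G'$ has an $a\in A$ with $|v(x)\cdot v(a)|^j\kappa(x,a)^\delta>\theta$. Both factors are at most $1$, so by (5),
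$$|v(x)\cdot v(a)|>\gamma,\qquad\Big|\log\frac{r(x)}{r(a)}\Big|\le1+\frac1\delta\log\frac1\theta.\tag{11}$$
Let $c\in\mathcal C$ be nearest to $F(x)$, and let $s$ be the integer power of two in $[r(x),2r(x))$. Add to $\mathcal W$ the point
$$w=c\pm\frac{2s}{\gamma}v(a),$$
with the sign of $v(x)\cdot v(a)$. Do this for every $x\in G'$. By (11), each $a$ allows only $O(\delta^{-1}\log(1/\theta))$ values of $s$. The round therefore adds $(k/\delta)^{O(1)}$ distinct points.

At $x$, the decomposition $w-z=(w-c)+(c-F)+R$ gives
$$R\cdot(w-z)\ge2s\rho-r\rho\ge r\rho,\qquad|F-w|\le5r/\gamma,\qquad|w-z|\le6r/\gamma.$$
Replace $\pi(x)$ by its mixture with the point mass at $w$, giving the latter weight $t$. The objective defining $h(x)$ changes by at most
$$-2tr\rho+\frac{36t^2r^2}{\gamma^2}+\frac{25t\tau r^2}{\gamma^2}\ \le\ -tr\rho+\frac{36t^2r^2}{\gamma^2},$$
where we used $\rho\ge\eta r$. Taking $t=\gamma^2\rho/(72r)\le1$ lowers $h(x)$ by at least $\gamma^2\rho^2/144$.

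Enlarging $\mathcal W$ does not increase $h$ anywhere. Thus each round lowers $\mathbb Eh$ by more than $\gamma^2\zeta/144$. Initially $\mathbb Eh\le2\zeta/\eta^2$, so there are at most $288/(\gamma\eta)^2$ enlargements. The final dictionary has $(k/\delta)^{O(1)}$ points and satisfies (10).

*Step 3: the final residual.* By (9), (10) and $2\tau\le\delta$,
$$\|R\|^2\le\langle R,BF\rangle+7\zeta\le\tfrac12\|R\|^2+\tfrac12\|BF\|^2+7\zeta.$$
Hence $\|R\|^2\le\|BF\|^2+14\zeta$.

*Step 4: sampling.* Let $n=\lceil2/(\tau\eta^2)\rceil$. The mean of $n$ independent samples from $\pi(x)$ has expected squared distance from $F(x)$ equal to
$$|R|^2+\frac1n\sum_w\pi_w|w-z|^2\le|R|^2+\frac{h}{n\tau}\le|R|^2+\eta^2r^2.$$
Use as codebook all means of $n$ points of $\mathcal W$, allowing repetitions. Its error is at most $\|R\|^2+\zeta\le\|BF\|^2+15\zeta$, and $\zeta=\delta\langle F,BF\rangle$.

The logarithm of its size is at most $n\log|\mathcal W|=O(\delta^{-1}\gamma^{-2}\eta^{-3}\log(k/\delta))$. The stated bound follows from $\gamma^{-2}\le2k^{1/j}/\delta$ and $\log(k/\delta)=O(\delta^{-1/2}\log k)$. ∎

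It remains to make the partition independent of the map.

**Lemma A.6 (One partition for a subspace).** *Let $Q$ be a positive semidefinite quadratic form on $U$. Suppose that $e_m(F)^2\le\sum_iQ(F_i)$ whenever all coordinates $F_i$ lie in $U$. For $\delta\in(0,1]$, there is a partition into at most $(k^2+1)m+9k^2/\delta^2$ cells with*
$$\|u-\Pi u\|^2\le(1+\delta)Q(u)\qquad\text{for all }u\in U.$$
*It does not separate points on which all functions in $U$ agree.*

*Proof.* Merge such points first. We may assume that $Q$ is positive definite: otherwise add $t\|u\|^2$ and let $t\to0$, noting that there are only finitely many partitions.

Let $\mathbf u$ be the vector of a $Q$-orthonormal basis of $U$. For a partition $\omega$ with at most $m$ cells, put $v_\omega=\mathbf u-\Pi_\omega\mathbf u$ and $S_\omega=\mathbb E\,v_\omega v_\omega^\top$. For any matrix $W\succeq0$, the hypothesis for $F=W^{1/2}\mathbf u$ gives an $\omega$ with $\operatorname{tr}(WS_\omega)\le\operatorname{tr}W$. By the minimax theorem, some distribution $\nu$ on partitions has $\mathbb E_\nu S_\omega\preceq I$. By Carathéodory's theorem, we may take its support to have size at most $k^2+1$.

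Draw $\omega(x)\sim\nu$ independently for each $x$, and put
$$M_x=\mu(x)\,v_{\omega(x)}(x)\,v_{\omega(x)}(x)^\top.$$
Then $\sum_x\mathbb EM_x\preceq I$ and $\sum_x\mathbb E\operatorname{tr}M_x\le k$. Call $x$ *heavy* if $\operatorname{tr}M_x>\delta^2/(3k)$. The expected number of heavy points is at most $3k^2/\delta^2$.

Let $M$ be the sum of $M_x$ over the other points. Then $\mathbb EM\preceq I$. The summands are independent and have rank at most one, so
$$\mathbb E\|M-\mathbb EM\|_{\mathrm F}^2\le\frac{\delta^2}{3k}\sum_x\mathbb E\operatorname{tr}M_x\le\frac{\delta^2}3.$$
By Markov's inequality, some outcome has at most $9k^2/\delta^2$ heavy points and $M\preceq(1+\delta)I$.

Make each heavy point a cell. Group the other points by $\omega(x)$ and by their cell in $\omega(x)$. For $u=a\cdot\mathbf u$, consider the function equal to $u$ at heavy points and to $\Pi_{\omega(x)}u(x)$ elsewhere. It is constant on the new cells. Its squared distance from $u$ is $a^\top Ma\le(1+\delta)Q(u)$, and $\Pi u$ is at least as close. ∎

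**Proof of Theorem 4.1.** Take $\delta=\varepsilon/32$ and
$$Q(u)=\|Bu\|^2+15\delta\langle u,Bu\rangle.$$
Lemmas A.5 and A.6 give a partition with $\|u-\Pi u\|^2\le(1+\delta)Q(u)$ on $U$. It has at most $2^b$ cells if $K_1$ is large enough.

Given $g$, define $u=(I-B/2)_+\,g$ by functional calculus. Since $B\succeq j\ge2$ on $U^\perp$, we have $u\in U$. Also $\langle u,Bu\rangle\le\langle g,Bg\rangle$.

For an eigenvalue $t\in[0,2]$ of $B$,
$$t-2(t/2)^2-2t^2(1-t/2)^2=\tfrac12\,t(2-t)(1-t)^2\ge0.$$
On eigenspaces with $t>2$, the component of $u$ vanishes. Summing over eigenspaces gives
$$2\|g-u\|^2+2\|Bu\|^2\le\langle g,Bg\rangle.$$
Therefore
$$
\begin{aligned}
\|g-\Pi u\|^2&\le2\|g-u\|^2+2(1+\delta)Q(u)\\
&\le(1+\delta)(1+30\delta)\langle g,Bg\rangle\le(1+\varepsilon)\langle g,Bg\rangle.
\end{aligned}
$$
This is the second inequality in (3). The first holds because $\Pi$ is an orthogonal projection. ∎
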